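\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsfonts,amsthm}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf On Free Responses in Data-Driven Control:\\ A Short Proof of the Extended Willems' Fundamental Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Willems' fundamental lemma describes the length-$L$ trajectories of a controllable linear system by means of measured data. Yu et al.\ extended it to systems that need not be controllable, under collective persistent excitation of order $\delta+L$, where $\delta$ is at least the degree of the minimal polynomial of the state matrix. We give a short proof of their theorem in its full generality. It rests on one observation: under this excitation condition, if $\delta$ consecutive windows of a trajectory lie in the span of the data, then so does the next. The proof needs no left kernels, Markov parameters or Toeplitz matrices. As by-products, we replace persistent excitation by a weaker rank condition when a trajectory is parameterized by its own initial segment, and we show that the excitation order in the input-state part of the theorem cannot be lowered when multiple trajectories are allowed.
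\end{abstract}

\section{Introduction}
Willems' fundamental lemma allows measured trajectories to take the place of a model of a linear time-invariant (LTI) system \cite{willems}. Specifically, take the system
\begin{subequations}\label{sys}
\begin{align}
x_{t+1}&=Ax_t+Bu_t,\label{state}\\
y_t&=Cx_t+Du_t,
\end{align}
\end{subequations}
with input $u_t\in\mathbb R^m$, state $x_t\in\mathbb R^n$ and output $y_t\in\mathbb R^p$. Suppose that it is controllable and that the measured input is persistently exciting of order $n+L$. Then the length-$L$ segments of the data span all length-$L$ input-output trajectories. The data may come from one experiment \cite{willems} or from several \cite{vanwaarde}. This fact underlies data-driven simulation \cite{simulation}, feedback design \cite{depersis} and predictive control \cite{deepc}.

Yu et al.\ \cite[Thm.~1]{yu}, building on \cite{vanwaarde,mishra}, weakened both hypotheses. They determined the span of the data without assuming controllability, and they lowered the excitation order to $\delta_{\min}+L$, where $\delta_{\min}$ is the degree of the minimal polynomial of $A$. Their proof is a computation with left kernels of Hankel matrices. Can the theorem be read directly from the dynamics instead?

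Several proofs are known in the controllable case. The original one is behavioral \cite{willems}. The state-space proof in \cite{vanwaarde} shifts a left kernel vector to produce left kernel vectors of a deeper data matrix; this method is also used in \cite{yu} and, with singular value bounds, in \cite{robust}. A constructive proof for single-input systems appears in \cite{markovsky}. The shortest earlier proof we know, and the closest to ours, is that of Berberich et al.\ \cite{berberich}, which develops an argument of Green and Moore \cite{green}. It filters the data by a polynomial that annihilates $A$, expresses the result as a structured matrix times the input, and shows that this matrix has full row rank. It is stated for one trajectory of a controllable system and for order $n+L$.

We prove the whole theorem of \cite{yu} without constructing such vectors or matrices. Persistent excitation lets us match any input segment of length $\delta_{\min}+L$ by a combination of the data. Subtracting the combination leaves a free response, and a free response that stays in a subspace for $\delta_{\min}$ steps cannot leave it. Hence a trajectory that starts from rest never leaves the span of the data, and the theorem follows in a few lines. Beyond the definitions, we use only linearity and the Cayley--Hamilton theorem.

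Section~\ref{sec:main} states the theorem and the one lemma that its proof needs. Section~\ref{sec:app} gives two further uses of the same ideas, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\textit{Notation:} The integers $n,m,p,L,\tau$ are positive. We write $\im M$ and $\ker M$ for the image and kernel of a matrix $M$, and $(a,b)$ for the column vector that stacks $a$ on $b$. For a signal $f$, we set $f_{[i,j]}=(f_i,\ldots,f_j)$. Its Hankel matrix of depth $d\le j-i+1$ is
\[
H_d(f_{[i,j]})=\begin{bmatrix}f_{[i,i+d-1]}&f_{[i+1,i+d]}&\cdots&f_{[j-d+1,j]}\end{bmatrix}.
\]

\section{The extended fundamental lemma}\label{sec:main}
The data are $\tau$ input-state-output trajectories of \eqref{sys},
\begin{equation}\label{data}
(u^i_{[0,T^i-1]},x^i_{[0,T^i-1]},y^i_{[0,T^i-1]}),\quad i=1,\ldots,\tau.
\end{equation}
For $d\le\min_iT^i$, put
\[
U_d=\begin{bmatrix}H_d(u^1_{[0,T^1-1]})&\cdots&H_d(u^\tau_{[0,T^\tau-1]})\end{bmatrix},
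\]
and form $Y_d$ from the outputs in the same way. With $X_0=\begin{bmatrix}x_0^1&\cdots&x_0^\tau\end{bmatrix}$, define
\begin{align*}
\mathcal R&=\im\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix},\\
\mathcal O&=\ker C\cap\ker CA\cap\cdots\cap\ker CA^{n-1},\\
\mathcal K&=\im\begin{bmatrix}X_0&AX_0&\cdots&A^{n-1}X_0\end{bmatrix}.
\end{align*}
These are the controllable subspace, the unobservable subspace, and the $A$-invariant subspace generated by the initial states of the data.

Fix an integer $\delta\ge\delta_{\min}$. Division by the minimal polynomial gives
\begin{equation}\label{powers}
A^k\in\spn\{I,A,\ldots,A^{\delta-1}\}\quad\text{for all }k\ge0.
\end{equation}
By the Cayley--Hamilton theorem, the same holds with $n$ in place of $\delta$. Thus including higher powers of $A$ in the definitions of $\mathcal R$, $\mathcal O$ and $\mathcal K$ does not change these subspaces.

\begin{definition}[\cite{yu}]
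A pair $(\bar u_{[0,L-1]},\bar y_{[0,L-1]})$ is \emph{parameterizable} by the data if it lies in $\im\left[\begin{smallmatrix}U_L\\Y_L\end{smallmatrix}\right]$.
\end{definition}

\begin{definition}[\cite{vanwaarde}]
The measured inputs are \emph{collectively persistently exciting} of order $d$ if $d\le\min_iT^i$ and $\im U_d=\mathbb R^{md}$.
\end{definition}

The \emph{window} of a trajectory at time $t$ is the vector
\[
z_t=(x_t,u_{[t,t+L-1]})\in\mathbb R^n\times\mathbb R^{mL}.
\]
Let $\mathcal V$ be the span of the measured windows $z_t^i$, where $1\le i\le\tau$ and $0\le t\le T^i-L$. In matrix form,
\[
\mathcal V=\im\begin{bmatrix}
H_1(x^1_{[0,T^1-L]})&\cdots&H_1(x^\tau_{[0,T^\tau-L]})\\
H_L(u^1_{[0,T^1-1]})&\cdots&H_L(u^\tau_{[0,T^\tau-1]})
\end{bmatrix}.
\]

\begin{theorem}[{Yu et al.\ \cite[Thm.~1]{yu}}]\label{thm}
Let $\delta\ge\delta_{\min}$, and let the inputs in \eqref{data} be collectively persistently exciting of order $\delta+L$. Then
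\begin{equation}\label{image}
\mathcal V=(\mathcal R+\mathcal K)\times\mathbb R^{mL}.
\end{equation}
Moreover, $(\bar u_{[0,L-1]},\bar y_{[0,L-1]})$ is parameterizable by the data if and only if it is an input-output trajectory of \eqref{sys} from some initial state
\[
\bar x_0\in\mathcal R+\mathcal O+\mathcal K.
\]
\end{theorem}

We derive Theorem~\ref{thm} from the following lemma; both are proved in the Appendix. The lemma's hypothesis on the input is automatic in the setting of the theorem, because there $\im U_{\delta+L}$ is the whole space.

\begin{lemma}\label{lem}
Let $\delta\ge\delta_{\min}$ and $\min_iT^i\ge\delta+L$. Consider a trajectory of \eqref{state} of length at least $\delta+L$, all of whose input segments $u_{[t,t+\delta+L-1]}$ lie in $\im U_{\delta+L}$. If its first $\delta$ windows lie in $\mathcal V$, then all its windows do.
\end{lemma}

A trajectory may wait at the origin until it has produced $\delta$ zero windows, move to any state in $\mathcal R$, and then receive any input. Lemma~\ref{lem} therefore gives $\mathcal R\times\mathbb R^{mL}\subseteq\mathcal V$. Modulo this subspace the data are free responses, which contribute exactly $\mathcal K$.

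\begin{remark}
Using \eqref{powers} to remove an unknown initial state is an old idea, shared with \cite{green,vanwaarde,yu,berberich}. The passage from \eqref{image} to outputs is also standard \cite{depersis,yu}. The saving comes from applying \eqref{powers} only after the input has been cancelled. When it is applied to a forced trajectory, the polynomial's coefficients get convolved with the inputs and with $B,AB,\ldots$, and the convolution must then be undone. In \cite{yu} this takes two back-substitutions. In \cite{berberich} it takes a factorization of the Markov parameter coefficients and a block triangular rank argument; in return, that computation gives a singular value bound, which ours does not. Here one induction on time does the work, and no coefficient of the polynomial appears.
\end{remark}

\section{Applications}\label{sec:app}
We give two further results on the role of excitation. The proof of Theorem~\ref{thm} depends on neither.

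\subsection{Online data without persistent excitation}
In online predictive control, the data are an initial segment of the trajectory being controlled. If the input of that segment is persistently exciting of order $\delta+L$, then the segment parameterizes every later length-$L$ segment \cite[Cor.~1]{yu}. Lemma~\ref{lem} only asks the data to match the inputs that actually occur, so a weaker condition suffices.

\begin{corollary}\label{cor}
Let $(u_{[0,N-1]},y_{[0,N-1]})$ be an input-output trajectory of \eqref{sys}, let $\delta\ge\delta_{\min}$, and let $\delta+L\le T\le N$. If
\begin{equation}\label{rank}
\rank H_{\delta+L}(u_{[0,T-1]})=\rank H_{\delta+L}(u_{[0,N-1]}),
\end{equation}
then for $0\le t\le N-L$ the pair $(u_{[t,t+L-1]},y_{[t,t+L-1]})$ is parameterizable by $(u_{[0,T-1]},y_{[0,T-1]})$.
\end{corollary}

The proof is in the Appendix. Persistent excitation is the case in which both ranks in \eqref{rank} equal $m(\delta+L)$. For another example, an input of period $P$ satisfies \eqref{rank} once $T\ge P+\delta+L-1$. If $P<m(\delta+L)$, such an input is never persistently exciting of order $\delta+L$.

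\subsection{Sharpness of the excitation order}
A single input yields sufficiently rich data for all controllable systems of dimension $n$ and all initial states exactly when it is persistently exciting of order $n+L$ \cite[Thm.~4]{shakouri}. For single-input systems, the initial states that make excitation beyond order $L$ necessary are studied in \cite{markovsky}. When several trajectories are allowed, a suitable choice of free responses shows that the order $\delta_{\min}+L$ is sharp for each fixed system.

\begin{proposition}\label{prop}
For every system \eqref{sys} and every $L$, put $d=\delta_{\min}+L-1$. There are $md$ trajectories of length $d$ whose inputs are collectively persistently exciting of order $d$ and for which \eqref{image} fails.
\end{proposition}

The proof, given in the Appendix, chooses the initial states so that a scalar output vanishes. This device goes back to \cite{green}; see also the discussion in \cite[Appendix]{berberich}.

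\section{Conclusions}\label{sec:con}
The extension of Willems' fundamental lemma in \cite{yu} follows from matching inputs, subtracting, and using a property of free responses. Uncontrollable systems, multiple trajectories and the minimal polynomial are all covered by the same short argument. The argument assumes exact data, and it remains to be seen whether approximate matching gives useful bounds in the presence of noise.

\section*{Appendix}

\paragraph*{Proof of Lemma~\ref{lem}}
Let $z_t,\ldots,z_{t+\delta}$ be consecutive windows of the trajectory, the first $\delta$ of which lie in $\mathcal V$. By induction, it is enough to show that $z_{t+\delta}\in\mathcal V$.

Since $u_{[t,t+\delta+L-1]}\in\im U_{\delta+L}$, some linear combination of length-$(\delta+L)$ segments of the measured trajectories has this input. The combination is itself a trajectory of \eqref{state}. Its windows $z'_0,\ldots,z'_\delta$ are combinations of measured windows, so they lie in $\mathcal V$. Two trajectories with the same input differ by a free response. Hence, for some $e\in\mathbb R^n$,
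\[
z_{t+j}-z'_j=(A^je,0),\qquad j=0,\ldots,\delta.
\]
These differences lie in $\mathcal V$ for $j<\delta$, and therefore, by \eqref{powers}, also for $j=\delta$. Thus $z_{t+\delta}\in\mathcal V$. \qed

\medskip
\paragraph*{Proof of Theorem~\ref{thm}}
Let $a\in\mathcal R$ and $v\in\mathbb R^{mL}$. Starting from $x_0=0$, apply $\delta+L$ zero inputs, then $n$ inputs that steer the state to $a$, and then the $L$ inputs stacked in $v$. The first $\delta$ windows of this trajectory are zero and its last window is $(a,v)$. By Lemma~\ref{lem}, $(a,v)\in\mathcal V$. Hence $\mathcal R\times\mathbb R^{mL}\subseteq\mathcal V$.

Next, $x_t^i-A^tx_0^i=\sum_{j=0}^{t-1}A^{t-1-j}Bu_j^i\in\mathcal R$. So each measured window $z_t^i$ equals $(A^tx_0^i,0)$ modulo the subspace $\mathcal R\times\mathbb R^{mL}$ of $\mathcal V$. Therefore
\[
\mathcal V=(\mathcal R\times\mathbb R^{mL})+\spn\{(A^tx_0^i,0)\},
\]
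where $1\le i\le\tau$ and $0\le t\le T^i-L$. Since $T^i-L\ge\delta$, the last span is $\mathcal K\times\{0\}$ by \eqref{powers}. This proves \eqref{image}.

Finally, let $\Phi(a,v)$ be the length-$L$ input-output trajectory of \eqref{sys} with initial state $a\in\mathbb R^n$ and input $v\in\mathbb R^{mL}$. The map $\Phi$ is linear and sends $z_t^i$ to $(u^i_{[t,t+L-1]},y^i_{[t,t+L-1]})$, so
\begin{equation}\label{phi}
\im\begin{bmatrix}U_L\\Y_L\end{bmatrix}=\Phi(\mathcal V).
\end{equation}
Because $\Phi$ vanishes on $\mathcal O\times\{0\}$, \eqref{image} gives
\[
\Phi(\mathcal V)=\Phi\big((\mathcal R+\mathcal O+\mathcal K)\times\mathbb R^{mL}\big),
\]
which is the second statement. \qed

\medskip
\paragraph*{Proof of Corollary~\ref{cor}}
Fix a state sequence for the given trajectory, and take the first $T$ samples as the data. The first matrix in \eqref{rank} is then $U_{\delta+L}$. Its columns are among those of the second matrix, so the two have the same image. The first $\delta$ windows of the trajectory are measured windows. By Lemma~\ref{lem}, all its windows lie in $\mathcal V$. Now apply $\Phi$ and use \eqref{phi}, which does not depend on excitation. \qed

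\medskip
\paragraph*{Proof of Proposition~\ref{prop}}
For every square matrix there is a vector whose minimal polynomial equals that of the matrix \cite[Ch.~VII]{gantmacher}. Applied to $A^\top$, this gives $\xi\in\mathbb R^n$ such that the rows $\xi^\top A^t$, $0\le t<\delta_{\min}$, are linearly independent. Fix a nonzero $\eta\in\mathbb R^m$.

Take the standard basis vectors of $\mathbb R^{md}$ as the inputs $u^i_{[0,d-1]}$, so that $U_d=I$. For each $i$, choose $x_0^i$ such that
\[
\xi^\top x_t^i+\eta^\top u_t^i=0,\qquad 0\le t\le\delta_{\min}-1=d-L.
\]
These linear equations in $x_0^i$ are solvable, since their coefficient rows $\xi^\top A^t$ are independent. Every measured window is now orthogonal to $(\xi,\eta,0,\ldots,0)$. Hence $\mathcal V$ does not contain $(0,\eta,0,\ldots,0)$, which belongs to the right-hand side of \eqref{image}. \qed

\end{document}
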